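\documentclass[11pt,reqno]{amsart}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sD}{\sqrt{\Delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Moral Hazard, Frequent Actions, \\ and Unambiguous Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which kinds of imprecise information make simple dynamic contracts optimal. A risk-neutral principal and a risk-averse agent share recursive maxmin beliefs about the drift of output and about the joint density of output noise and other signals. The densities form a regular compact convex set, and the period length tends to zero. With bounded wages, and under a monotonicity condition if the drift is ambiguous, the principal's value converges to a limit described by Sannikov's equation with two noise levels. In states of employment where this value falls with the agent's promised utility, which include those with a positive wage, near-optimal contracts asymptotically reward only statistics whose mean is unambiguous. This gives a necessary and sufficient condition for incentives in those states to be linear in output. With a single prior the condition requires Gaussian noise. When only the mean of output noise is known, it holds for topologically generic sets of priors, including arbitrarily small ones. With exponential utility and a tail condition, the same criterion determines whether a contract linear in total output is asymptotically optimal in a profitable relationship.
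\end{abstract}

\maketitle

\section{Introduction}

A firm usually has a great deal of information about a worker's performance. It sees the timing of his sales, their dispersion, and the results of his peers. Bayesian agency theory advises the firm to combine all of this into a likelihood ratio and to pay accordingly. To compute that ratio, however, one must know the exact shape of the noise. Suppose that the firm and the worker know the shape only approximately. Which performance measures should their contract use?

Holmstr\"om and Milgrom (1987) suggested that robustness explains the popularity of linear rules based on aggregates. Dumav (2021) introduced two-sided ambiguity into the model of Sannikov (2008), and left open which conditions on imprecision justify simple contracts in a dynamic setting. A Brownian model cannot fully answer this question, because martingale representation makes every contract locally linear. In discrete time linearity is a real restriction. For non-Gaussian noise it remains costly however short the periods are (Sadzik and Stacchetti, 2015).

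This paper answers the question in the limit of short periods, for effort that shifts the location of output. We keep Dumav's two maxmin parties and his drift intervals. We add a common set $\cQ$ of possible densities for the output noise and any other observed signals. The set is convex and compact in a Sobolev-type norm, and its members have bounded likelihood ratios. Wages are bounded. If the drift is ambiguous we also need a monotonicity condition, which is automatic when linear incentives are efficient. There are three main findings.

First, the principal's value converges, and the limit $F$ is described by Sannikov's equation with \emph{two} noise levels (Theorem~\ref{thm:limit}). Where $F$ decreases in the agent's continuation value, the noise level is that of the best statistic with an unambiguous mean. Where $F$ increases, the noise level is weakly lower, and can be strictly lower.

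Second, in the decreasing part of the employment region, \emph{every} asymptotically optimal family of contracts uses a best unambiguous statistic almost all the time, under a belief that is asymptotically worst for the principal. Linear incentives are asymptotically optimal there if and only if output itself is such a statistic (Theorem~\ref{thm:form}). With a single prior, this requires Gaussian output noise independent of the other signals. If only the mean of output noise is known, it holds for a topologically generic $\cQ$ (Theorem~\ref{thm:generic}). Linearity is thus exceptional under precise information and typical under imprecise information, even if the imprecision is slight.

Third, the conclusion extends to the whole contract when there are no wealth effects. With exponential utility, and a tail condition in place of the two-sided likelihood bound, a payment $\alpha+\beta X$ in total output $X$ is generically asymptotically optimal (Theorem~\ref{thm:cara}). The competing contracts may depend on the full history and may impose arbitrarily large penalties. The ambiguity may even vanish with the period length $\Delta$, provided that it vanishes more slowly than $\sD$. If it vanishes faster, the Bayesian value returns (Proposition~\ref{prop:scale}).

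The force behind these results is disagreement about the worst case. To motivate effort, the agent's continuation value must move by order $\sD$ in each period. The risk premium for this movement is of order $\Delta$. If its mean is ambiguous and $F'<0$, the agent fears a low mean while the principal fears a high one. She must pay for the gap, which is of order $\sD$ and outweighs any saving in risk. If $F'>0$, both parties fear a fall in the agent's value, and the gap disappears. Elaborate evaluation therefore survives in the probationary states in which no wage is paid.

The main difficulty is that contracts need not be smooth, and the agent's worst case changes with both the contract and his deviation. We proceed in two steps. A weak compactness argument first extracts a limiting statistic from any sequence of one-period schemes that is not very costly, without a first-order approach. We then compare the discrete problem with solutions of a differential equation whose coefficient jumps at $F'=0$.

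\subsection*{Related Literature}

The closest papers are Dumav (2021) and Sadzik and Stacchetti (2015). From the former we take two-sided, action-dependent drift ambiguity in the sense of Chen and Epstein (2002), and the theme of agreement on the worst case. From the latter we take the short-period limit and the idea of a quadratic approximation of the value. With a single prior, Theorem~\ref{thm:limit} is a version of their result that, under pure hidden action, noise matters through its Fisher information. Other Bayesian limits appear in Hellwig and Schmidt (2002) and in the recent preprint arXiv:2612.40115. Our treatment of the differential equation adapts the shooting argument of Sannikov (2008) and the envelope description of stopping problems in Dayanik and Karatzas (2003).

In a static model, Dumav and Khan (2018) show that nonlinear contracts create a costly divergence between worst cases. That idea underlies ours. Carroll (2015), Carroll and Meng (2016), D\"utting, Roughgarden and Talgam-Cohen (2019), and Zuo (2026) obtain linear contracts in static models with large uncertainty sets, such as all distributions with given means. Here the agent is risk averse, the set may be arbitrarily small, and the condition for linearity is also necessary. Dynamic arguments for simple contracts based on other forces include Edmans and Gabaix (2011) and Chassang (2013).

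That maxmin parties avoid small exposures to ambiguous variables goes back to Dow and Werlang (1992). Mukerji and Tallon (2004) apply it to wage indexation, and Lang (2017) to the informativeness principle of Holmstr\"om (1979). With frequent actions every exposure is small, so this effect determines the form of the contract.

Miao and Rivera (2016) study drift ambiguity in continuous time. Mastrolia and Possama\"{\i} (2018), Hansen (2021) and Sung (2022) study volatility ambiguity, and Sung finds that the optimal contract aligns the parties' worst priors. These contracting models take diffusion noise as given. Finally, our efficient statistics are relatives of efficient moment conditions (Chamberlain, 1987), and the trade-off in Proposition~\ref{prop:scale} is of the kind studied in robust estimation (Hampel, 1974).

\section{A model of dynamic moral hazard with ambiguous noise}\label{sec:model}

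Periods $n=0,1,\dots$ have length $\Delta$. The agent privately chooses $a_n\in\cA=[0,\bar a]$, and output is
\[
x_n=(a_n+\theta_n)\Delta+\sD\,\xi_{n,1},\qquad |\theta_n|\le\kappa(a_n).
\]
The noise vector $\xi_n\in\R^d$ has a density in a set $\cQ$. The parties observe $x_n$ and, if $d>1$, the side signals $\xi_{n,2},\dots,\xi_{n,d}$. After every history and action they regard every such pair $(\theta,f)$ as possible, as in Epstein and Schneider (2003). A \emph{belief} is a Borel rule that selects one pair after each history. We write $\mu(a)=a-\kappa(a)$ for the lowest drift.

For a function on $\R^d$, a prime denotes the weak derivative in the first coordinate, and $e$ is the first unit vector. Fix a density $f_0>0$ with $\int z_1^2f_0<\infty$ and finite Fisher information $I(f_0)=\int (f_0')^2/f_0$. Let $H$ be the separable Hilbert space with norm $\|g\|_H^2=\int(g^2+(g')^2)/f_0$. Let $L^2=L^2(f_0\,dz)$, with norm $\|\cdot\|$. With $h$ the cost of effort, we assume:
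\begin{itemize}
\item[(A.1)] $\kappa$ and $h$ are $C^1$, $\kappa(0)=h(0)=0$, $\kappa\ge0$ and $|\kappa'|<1$. The function $Y=h'/\mu'$ is strictly increasing, and $Y(0)>0$.
\item[(A.2)] $\cQ$ is a nonempty compact convex subset of $H$. Its members are densities with $\int z_1f=0$.
\item[(A.3)] For some constant $C$, every $f\in\cQ$ satisfies $f_0/C\le f\le Cf_0$.
\end{itemize}

\subsection{Contracting problem}

Wages lie in $[0,\bar c]$. The agent's utility $u$ is continuous, strictly increasing and strictly concave, with $u(0)=0$ and $u(\bar c)=\bar u$. Both parties discount by $\delta=1/(1+r\Delta)$, where $r>0$. A contract specifies a wage $c_n$ and an action $a_n$ as Borel functions of the observations before period $n$. The continuation values $W_n$ of the agent and $V_n$ of the principal are the unique bounded solutions of
\begin{align}
(1+r\Delta)W_n&=r\Delta\big(u(c_n)-h(a_n)\big)+\min_{\theta,f}\E\,W_{n+1},\label{eq:W}\\
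(1+r\Delta)V_n&=\min_{\theta,f}\big\{r\Delta(a_n+\theta-c_n)+\E\,V_{n+1}\big\}.\label{eq:V}
\end{align}
The contract is \emph{incentive compatible} if, after every history, $a_n$ maximizes the right side of \eqref{eq:W} over the current action. By discounting, longer deviations are then unprofitable too. Since zero effort is available, $W_n\in[0,\bar u]$.

Let $F_\Delta(W)$ be the supremum of $V_0$ over incentive compatible contracts with $W_0=W$. The principal can always retire the agent on a constant wage, which yields $F_0(W)=-u^{-1}(W)$.

\subsection{Incentive compatibility}

Fix a history with value $W$, wage $c$ and action $a$. Standardize the current observation as
\[
z=\big((x-\mu(a)\Delta)/\sD,\ \xi_2,\dots,\xi_d\big).
\]
If the agent chooses $a'$, then $z=\xi+t\sD e$ for some
\[
t\in T(a',a):=[\mu(a')-\mu(a),\ a'+\kappa(a')-\mu(a)].
\]
Write the next continuation value as
\begin{equation}\label{eq:score}
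w(z)=\widetilde W+r\sD\,\psi(z),\qquad \widetilde W=W+r\Delta\big(W-u(c)+h(a)\big).
\end{equation}
This defines the \emph{score} $\psi$ and involves no loss of generality. Put
\begin{equation}\label{eq:M}
M(t,f)=\Delta^{-1/2}\int\psi(z+t\sD e)f(z)\,dz .
\end{equation}
Promise keeping and incentive compatibility become
\begin{align}
\min_{t\in T(a,a),\,f\in\cQ}M(t,f)&=0,\tag{PK}\\
\min_{t\in T(a',a),\,f\in\cQ}M(t,f)&\le h(a')-h(a)\quad\text{for all }a'\in\cA.\tag{IC}
\end{align}
A \emph{scheme} at $W$ is a triple $(c,a,\psi)$ that satisfies (PK), (IC) and $0\le w\le\bar u$. For a scheme, $\widetilde W\in[0,\bar u]$ and $|\sD\psi|\le\bar u/r$. The function $M$ is continuous, because translation is continuous in $L^1$.

\begin{lemma}\label{lem:envelope}
In every scheme the lowest drift is a worst case for the agent: $\min_fM(0,f)=0$.
\end{lemma}

\subsection{Two noise levels}

A \emph{statistic} is an element $\varphi\in L^2$. Its \emph{slope} under $f$ is
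\[
s(\varphi,f)=-\int\varphi f',
\]
the rate at which its mean responds to a shift in output. The centered \emph{unambiguous} statistics form the space
\[
\cU=\cU(\cQ)=\Big\{\varphi\in L^2:\int\varphi f=0\text{ for all }f\in\cQ\Big\}.
\]
Define
\begin{align}
v_-&=\min\Big\{\max_{f\in\cQ}\int\varphi^2f:\ \varphi\in\cU,\ \max_{f\in\cQ}s(\varphi,f)\ge1\Big\},\label{eq:vminus}\\
v_+&=\inf\Big\{\int\varphi^2f:\ \varphi\in L^2,\ f\in\cQ,\ \int\varphi f=\min_{g\in\cQ}\int\varphi g=0,\ s(\varphi,f)\ge1\Big\}.\label{eq:vplus}
\end{align}
In \eqref{eq:vminus} the largest slope matters, because an agent who considers shirking fears the density under which shirking shows most. In \eqref{eq:vplus} any statistic is allowed, and it is evaluated at a density that minimizes its mean.

The minimum in \eqref{eq:vminus} is attained. Indeed, minimizing sequences are bounded, the objective is weakly lower semicontinuous, and compactness of $\cQ$ makes the constraint stable under weak limits. We call the minimizers \emph{efficient} and denote their set by $\cE$. It is closed and bounded, and by scaling each of its members has largest slope one.

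The output statistic $z_1$ is unambiguous and has slope one under every $f$. Also $s(\varphi,f)^2\le C\|f\|_H^2\int\varphi^2f$ by Cauchy--Schwarz. Hence
\[
0<v_+\le v_-\le\bar\sigma^2:=\max_{f\in\cQ}\int z_1^2f ,
\]
and $v_-=\bar\sigma^2$ exactly when $z_1\in\cE$. Our last assumption is:
\begin{itemize}
\item[(A.4)] Either $\kappa\equiv0$, or some $\varphi\in\cE$ has $s(\varphi,f)\ge0$ for all $f\in\cQ$.
\end{itemize}

\subsection*{Discussion of Assumptions}

In (A.1), $Y(a)$ is the sensitivity that implements $a$ when the drift is $\mu$. Assumptions (A.2) and (A.3) keep monitoring imperfect in the limit. They put no lower bound on the size of $\cQ$. Assumption (A.4) says that, when the drift is ambiguous, a higher drift should not lower the expected score. It holds whenever some efficient statistic is nondecreasing in output, and in particular when $v_-=\bar\sigma^2$.

\section{The Value of Optimal Contracts}

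Let $v(p)=v_+$ for $p\ge0$ and $v(p)=v_-$ for $p<0$. The limit equation is
\begin{equation}\label{eq:HJB}
F=\max_{c,a}\Big\{\mu(a)-c+F'\big(W-u(c)+h(a)\big)+\frac r2\,v(F')\,Y(a)^2F''\Big\}.
\end{equation}
To handle the jump in $v$ and the option to retire, set $\Lambda(p)=\int_0^pv$ and
\[
K(W,y,p)=\max_{c,a}\frac{2\big[\mu(a)-c-y+p(W-u(c)+h(a))\big]^+}{rY(a)^2}.
\]
A \emph{solution} is a function $\Phi\in C^1[0,\bar u]$ such that $\Lambda(\Phi')$ is $C^1$ and
\begin{equation}\label{eq:ODE}
\big(\Lambda(\Phi')\big)'=-K(W,\Phi,\Phi').
\end{equation}
For $W\in(0,\bar u)$ define
\begin{equation}\label{eq:F}
F(W)=\inf\{\Phi(W):\ \Phi\text{ is a solution and }\Phi\ge F_0\text{ on }[0,\bar u]\}.
\end{equation}
The components of $\{F>F_0\}$ are called \emph{employment intervals}.

\begin{prop}\label{prop:F}
Assume {\rm(A.1)--(A.3)}. The infimum in \eqref{eq:F} is attained, and $F$ is concave. On each employment interval, $F$ coincides with a strictly concave solution $\Phi\ge F_0$ that meets $F_0$ at both endpoints. It is $C^2$ and satisfies \eqref{eq:HJB} there, except possibly at the one point where $F'=0$.
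\end{prop}

\begin{thm}\label{thm:limit}
Assume {\rm(A.1)--(A.4)}. Then $F_\Delta(W)\to F(W)$ as $\Delta\to0$, for every $W\in(0,\bar u)$.
\end{thm}

The set $\cQ$ thus affects the limit only through two numbers. The maximizing wage in \eqref{eq:HJB} is zero when $F'\ge0$. Hence $v_-$ governs every state of employment in which the agent is paid.

\subsection*{On agreement about the drift}

If $a>0$ attains the maximum in \eqref{eq:HJB}, comparison with slightly lower actions gives $1+F'Y(a)\ge0$. The principal then weakly gains from a higher drift, so she shares the agent's worst drift. This is why only $\mu$ appears in the limit, in line with the agreement described by Dumav (2021). His recursive equation has a further term $-\kappa(a)Y$ in the drift of $W$. No such term arises here, because promise keeping already holds under the agent's worst case.

\section{Simple Contracts and Ambiguity}

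Fix $W_0$ in an employment interval. A family of incentive compatible contracts that promise $W_0$, indexed by $\Delta$, is \emph{asymptotically optimal} if $V_0\to F(W_0)$. It is \emph{based on $\varphi$ on $J$} if its scores satisfy $\dist(\psi_n,\R\varphi)\to0$ in $L^2$, uniformly over histories with $W_n\in J$. In a family based on $z_1$, the continuation value responds linearly to output and ignores the side signals in the limit. Let
\[
\cC=\{Y(a)\varphi:\ a\in\cA,\ \varphi\in\cE\}.
\]

\begin{thm}\label{thm:form}
Assume {\rm(A.1)--(A.4)}. Let $J$ be a compact subinterval of the employment interval containing $W_0$, with $F'<0$ on $J$.
\begin{enumerate}
\item[(a)] Let $\varphi\in\cE$, with nonnegative slopes if $\kappa\not\equiv0$. Then some asymptotically optimal family is based on $\varphi$ on $J$.
\item[(b)] For every asymptotically optimal family there are beliefs under which the principal's expected profit is $V_0+o(1)$ and, for every $\eps>0$,
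\[
\E\Big[(1-\delta)\sum_n\delta^n\,\mathbf 1\{W_n\in J,\ \dist(\psi_n,\cC)\ge\eps\}\Big]\longrightarrow0 .
\]
\item[(c)] Let $W_0$ be interior to $J$. An asymptotically optimal family based on $z_1$ on $J$ exists if and only if $v_-=\bar\sigma^2$.
\end{enumerate}
\end{thm}

If $\cQ=\{f\}$, Cauchy--Schwarz gives $v_+=v_-=1/I(f)$, and the efficient statistic is proportional to $-f'/f$. The condition in (c) then holds only if $\xi_1$ is Gaussian and independent of the side signals.

Under ambiguity the picture is reversed. Suppose the parties know that finitely many statistics $m_1=z_1,m_2,\dots,m_\ell$ have mean zero, and that $f_0$ satisfies these restrictions. For $C>1$, let $\cD(m)$ be the set of densities $f\in H$ that satisfy the restrictions and $f_0/C\le f\le Cf_0$. A property is \emph{generic} in a complete metric space if it holds on a countable intersection of dense open sets.

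\begin{thm}\label{thm:generic}
Let $\cD\subset H$ be a closed convex set of densities, and let $\cQ_0\subset\cD$ be compact, possibly empty. Give the nonempty compact convex sets $\cQ$ with $\cQ_0\subset\cQ\subset\cD$ the Hausdorff metric. Then generically $\cU(\cQ)=\cU(\cD)$.

Moreover, $\cU(\cD(m))=\spn\{m_1,\dots,m_\ell\}$. In particular, a generic $\cQ\subset\cD(z_1)$ satisfies {\rm(A.2)--(A.4)} and has $\cE=\{z_1\}$ and $v_-=\bar\sigma^2$.
\end{thm}

Generically, then, the efficient statistic is built from what the parties know. If they know the mean of output noise, it is a piece rate. If they also know the means of the side signals, it is a linear benchmark adjustment. If they know the mean and a quantile of output noise, it combines a piece rate with a step.

The two noise levels can be far apart even when $\cQ$ is tiny. Let generic sets in $\cD(z_1)$ shrink to $\{f_0\}$. Then $v_-\to\int z_1^2f_0$. Using the statistic $-f_0'/f_0$ in \eqref{eq:vplus}, recentered and rescaled at its worst case, gives $v_+\le1/I(f_0)+o(1)$. For the Laplace density $e^{-|z|}/2$ these two numbers are $2$ and $1$. A Bayesian principal would reward only the sign of each output surprise. After an arbitrarily small generic perturbation, she rewards output itself in the states where the agent is paid, at about twice the variance.

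\section{Extension to Exponential Utility}\label{sec:cara}

So far wealth effects have made the piece rate depend on the history. We now remove them, as in Holmstr\"om and Milgrom (1987). There are $1/\Delta$ periods, total output is $X=\sum_nx_n$, and one payment $S$ is made at the end. The principal receives $X-S$. The agent's utility is
\[
-\exp\Big\{-\rho\Big(S-\Delta\sum_nh(a_n)\Big)\Big\},\qquad\rho>0,
\]
and his reservation certainty equivalent is zero. Both use recursive maxmin without discounting. The payment is any Borel function of the history such that $S-\beta X$ is bounded for some $\beta\in[0,1]$. The bound is arbitrary and may depend on $\Delta$.

In this section $Y(0)=0$ is allowed, and (A.3) is replaced by
\begin{itemize}
\item[(A.3$'$)] $f_0\in\cQ$; $f+|f'|\le Cf_0$ for all $f\in\cQ$; and $\int e^{\eps|z_1|}f_0<\infty$ for some $\eps>0$.
\end{itemize}
The number $v_-$ and the set $\cE$ are defined as before. Let
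\[
\Pi(v)=\max\Big\{0,\ \max_a\Big[\mu(a)-h(a)-\frac\rho2\,v\,Y(a)^2\Big]\Big\}.
\]

\begin{thm}\label{thm:cara}
Assume {\rm(A.1), (A.2), (A.3$'$)} and {\rm(A.4)}.
\begin{enumerate}
\item[(a)] The principal's value converges to $\Pi(v_-)$. Her value from contracts $S=\alpha+\beta X$ converges to $\Pi(\bar\sigma^2)$.
\item[(b)] If $\Pi(v_-)>0$, linear contracts are asymptotically optimal if and only if $v_-=\bar\sigma^2$.
\item[(c)] Fix $f_0$ and $C>1+\operatorname{ess\,sup}|f_0'|/f_0$. For generic $\cQ$ satisfying {\rm(A.2)} and {\rm(A.3$'$)}, assumption {\rm(A.4)} holds and linear contracts are asymptotically optimal.
\end{enumerate}
\end{thm}

The set $\cQ$ may contain the Gaussian density: for $d=1$, take $f_0$ to be Gaussian with an arbitrarily small logistic admixture. The rare and severe penalties of Mirrlees (1999) are admissible, and the theorem shows that they add nothing in the limit.

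Finally, we ask how much ambiguity is needed. Let $\osc\varphi=\max_{g,\tilde g\in\cQ}\int\varphi(g-\tilde g)$. For $\nu\in[0,\infty]$, with $\infty\cdot0=0$, define
\[
\Gamma_\nu(y)=\inf\Big\{\frac\rho2y^2\|\varphi\|^2+\nu\,y\osc\varphi:\ \int\varphi f_0=0,\ s(\varphi,f_0)\ge1\Big\}.
\]

\begin{prop}\label{prop:scale}
Assume {\rm(A.1), (A.2)} and {\rm(A.3$'$)}. Let the set of densities at period length $\Delta$ be $\cQ_\Delta=(1-\eps_\Delta)f_0+\eps_\Delta\cQ$, where $\eps_\Delta\to0$ and $\eps_\Delta/\sD\to\nu\in[0,\infty]$. Then the principal's value converges to
\[
\max\Big\{0,\ \sup_a\big[\mu(a)-h(a)-\Gamma_\nu(Y(a))\big]\Big\}.
\]
\end{prop}

For $\nu=0$ this is the Bayesian value $\Pi(1/I(f_0))$. For $\nu=\infty$ and generic $\cQ$ it is $\Pi(\int z_1^2f_0)$, which linear contracts attain in the limit.

\section{Concluding Remarks}

When actions are frequent and the parties' interests in the agent's continuation value are opposed, contracts are written on the statistics whose means are known. This gives an exact condition for linear incentives, and a reason to expect it to hold without Gaussian noise.

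Three qualifications matter. The results are asymptotic, and we do not claim exact linearity at a fixed period length. Genericity is topological: a set spanned by finitely many densities leaves many statistics unambiguous, and then \eqref{eq:vminus} must be solved. Lastly, as in Dumav (2021), ambiguity is renewed each period. If the density were unknown but constant, frequent observation would reveal it. Our analysis concerns parties who cannot rely on such constancy.

\appendix
\section*{APPENDICES}

\section{The structure of one-period incentives}\label{app:one}

The lemmas of this appendix use only (A.1), with $Y(0)=0$ allowed, (A.2), and the bound $f\le Cf_0$. For use in Section~\ref{sec:cara}, the cost in (IC) may be a continuous strictly increasing function $h_\Delta$ that converges uniformly to $h$. Limits are taken along sequences $\Delta\to0$, and $M_\Delta$ denotes \eqref{eq:M} for the score $\psi_\Delta$.

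\subsection*{Proof of Lemma~\ref{lem:envelope}}

By (PK), $M\ge0$ on $[0,2\kappa(a)]\times\cQ$. If $a=0$, the claim is (PK) itself. Otherwise take $a'<a$. By (IC), there are $t\in T(a',a)$ and $f$ with $M(t,f)\le h(a')-h(a)<0$. Since $a+\kappa(a)$ is increasing, $t\le2\kappa(a)$, so $t$ must be negative. Thus
\begin{equation}\label{eq:down}
\mu(a')-\mu(a)\le t<0,\qquad M(t,f)\le h(a')-h(a).
\end{equation}
Let $a'\uparrow a$, and use continuity of $M$ and compactness of $\cQ$. \qed

\begin{lemma}\label{lem:expand}
Let $\psi_\Delta\to\psi$ weakly in $L^2$, with $\sD\psi_\Delta$ uniformly bounded. Then, uniformly over $f\in\cQ$ and bounded $t$,
\begin{equation}\label{eq:expand}
M_\Delta(t,f)=M_\Delta(0,f)+t\,s(\psi,f)+o(1).
\end{equation}
If $\psi_\Delta\to\psi$ in norm, then $\psi_\Delta(\cdot+t\sD e)\to\psi$ in norm, uniformly over bounded $t$.
\end{lemma}

\begin{proof}
A subscript $\tau$ denotes translation, $g_\tau(z)=g(z-\tau e)$. Let $g=\sqrt{f_0}$, so that $g'\in L^2(dz)$. Fix a bound $T$ on $|t|$. Since
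\[
(g_\tau-g)/\tau=-\int_0^1(g')_{\lambda\tau}\,d\lambda
\]
is continuous in $\tau$, the functions $(g_\tau-g)/\sD$ with $|\tau|\le T\sD$ and $\Delta\le1$ lie in a compact subset of $L^2(dz)$.

The functions $\sD\psi_\Delta$ are uniformly bounded and tend to zero in $f_0$-measure. By dominated convergence, multiplication by them tends to zero strongly on $L^2(dz)$, hence uniformly on compact sets. Therefore
\begin{equation}\label{eq:shift}
\sup_{|\tau|\le T\sD}\|\psi_\Delta(g_\tau-g)\|_{L^2(dz)}\to0 .
\end{equation}
By (A.2), $\omega=f'/g$ ranges over a compact subset of $L^2(dz)$. We have
\[
M_\Delta(t,f)-M_\Delta(0,f)=-\int_0^t\!\!\int\psi_\Delta\,g_{\lambda\sD}\,\omega_{\lambda\sD}\,dz\,d\lambda .
\]
By \eqref{eq:shift} and uniform continuity of translations on compact sets, the inner integral is $\int\psi_\Delta g\omega+o(1)$. Weak convergence is uniform against a compact set, so this is $\int\psi f'+o(1)$, which proves \eqref{eq:expand}.

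For the last claim, $\psi_\Delta(\cdot+\tau e)g$ is a vanishing translate of $\psi_\Delta g_\tau$, and the latter tends to $\psi g$ by \eqref{eq:shift}.
\end{proof}

We also record an identity. Let $\psi_\Delta\to\psi$ weakly and $f_\Delta\to f$ in $\cQ$. Let $k_\Delta\ge0$ be uniformly bounded functions that converge in $f_0$-measure to a constant $k$. Then $k_\Delta\psi f_\Delta/f_0\to k\psi f/f_0$ in norm, by dominated convergence. Expanding the square gives
\begin{equation}\label{eq:var}
\int k_\Delta\psi_\Delta^2f_\Delta=k\int\psi^2f+\int k_\Delta(\psi_\Delta-\psi)^2f_\Delta+o(1).
\end{equation}

\begin{lemma}\label{lem:slope}
Let $(a_\Delta,M_\Delta)$ satisfy {\rm(PK)} and {\rm(IC)}, with $a_\Delta\to a>0$. Suppose \eqref{eq:expand} holds for some $\psi\in L^2$. Then along a subsequence there are $f_\Delta\to f^*$ in $\cQ$ such that $M_\Delta(0,f_\Delta)\to0$ and $s(\psi,f^*)\ge Y(a)$.
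\end{lemma}

\begin{proof}
Fix $a'<a$. For small $\Delta$, choose $(t_\Delta,g_\Delta)$ as in \eqref{eq:down}. By \eqref{eq:expand},
\[
M_\Delta(0,g_\Delta)+h(a)-h(a')\le|t_\Delta|\,s(\psi,g_\Delta)+o(1),\qquad|t_\Delta|\le\mu(a)-\mu(a')+o(1).
\]
Since $M_\Delta(0,g_\Delta)\ge0$ and $h(a)>h(a')$, it follows that
\[
\liminf s(\psi,g_\Delta)\ge\frac{h(a)-h(a')}{\mu(a)-\mu(a')},\qquad
\limsup M_\Delta(0,g_\Delta)\le\big(\mu(a)-\mu(a')\big)\max_f|s(\psi,f)|.
\]
Take a diagonal subsequence as $a'\uparrow a$, and use compactness of $\cQ$.
\end{proof}

For a statistic $\varphi$, let $N(\varphi)\subset\cQ$ be the set of minimizers of $\int\varphi f$. Call $\varphi$ \emph{usable} if the minimum is zero, $\max_{N(\varphi)}s(\varphi,\cdot)=1$, and either $\kappa\equiv0$ or $s(\varphi,\cdot)\ge0$ on $N(\varphi)$. Assumption (A.4) says that some efficient statistic is usable.

\begin{lemma}\label{lem:implement}
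Let $\varphi$ be usable. For each $a\in\cA$ there is a pair $(a_\Delta,\psi_\Delta)$, Borel in $a$, that satisfies {\rm(PK)} and {\rm(IC)} exactly. Uniformly over $a$, $f\in\cQ$ and bounded $t$, it satisfies $a_\Delta\to a$, $\sD\sup|\psi_\Delta|\to0$, $\psi_\Delta(\cdot+t\sD e)\to Y(a)\varphi$ in $L^2$, and
\begin{equation}\label{eq:Mimpl}
M_\Delta(t,f)=Y(a)\Big[\Delta^{-1/2}\int\varphi f+t\,s(\varphi,f)\Big]+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\lambda>0$,
\[
\Delta^{-1/2}\int_{|\varphi|>\lambda/\sD}|\varphi|f_0\le\lambda^{-1}\int_{|\varphi|>\lambda/\sD}\varphi^2f_0\to0 .
\]
Truncate $\varphi$ at $\pm\lambda_\Delta/\sD$, with $\lambda_\Delta\to0$ slowly. The truncations $\varphi^\Delta$ tend to $\varphi$ in $L^2$, and $\int|\varphi^\Delta-\varphi|f_0=o(\sD)$. Let $M^\circ_\Delta$ be \eqref{eq:M} for $\varphi^\Delta$. Lemma~\ref{lem:expand} gives
\[
M_\Delta^\circ(t,f)=\Delta^{-1/2}\int\varphi f+t\,s(\varphi,f)+o(1).
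\]
By compactness, the minimum over $f$ of the first two terms increases to $\min_{N(\varphi)}t\,s(\varphi,\cdot)$ as $\Delta\downarrow0$. By Dini's theorem the convergence is uniform over bounded $t$. Hence, uniformly in $(a,a')$,
\[
A_\Delta(a'):=Y(a)\min_{t\in T(a',a),\,f\in\cQ}M^\circ_\Delta(t,f)\ \longrightarrow\ A(a'):=Y(a)\min_{t\in T(a',a),\,f\in N(\varphi)}t\,s(\varphi,f).
\]
Usability gives $A(a)=0$ and $A(a')\le Y(a)(\mu(a')-\mu(a))$. Because $Y$ is strictly increasing, the continuous function
\[
Y(a)\big(\mu(a')-\mu(a)\big)-h(a')+h(a)
\]
is negative whenever $a'\ne a$. So any maximizer $a_\Delta$ of $A_\Delta-h_\Delta$ tends to $a$, and $A_\Delta(a_\Delta)\to0$, both uniformly in $a$.

Select $a_\Delta$ measurably, put $t_\Delta=\mu(a_\Delta)-\mu(a)$, and define
\[
\psi_\Delta(z)=Y(a)\varphi^\Delta(z+t_\Delta\sD e)-\sD A_\Delta(a_\Delta).
\]
Since $T(a',a_\Delta)+t_\Delta=T(a',a)$, the left side of (IC) equals $A_\Delta(a')-A_\Delta(a_\Delta)$. Thus (PK) and (IC) hold. The remaining claims follow from Lemma~\ref{lem:expand}.
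\end{proof}

\section{Proofs of the results for long-term contracts}

\subsection*{Proof of Proposition~\ref{prop:F}}

\textbf{Step 1.} Existence and shape of solutions.

The map $\Lambda$ is bi-Lipschitz, and $K$ is Lipschitz in $(y,p)$. So \eqref{eq:ODE} is a globally Lipschitz system in $(\Phi,\Lambda(\Phi'))$. A value and a slope at one point determine a unique solution on $[0,\bar u]$, which depends continuously on them.

The function $K$ depends on $(W,y,p)$ only through $(y-pW,p)$. If it vanishes at one point of a solution, the tangent line there is also a solution. By uniqueness, every solution is either affine with $K=0$, or strictly concave with $K>0$ on all of $[0,\bar u]$.

The same holds for any coefficient $v^\eta$ with values in $[v_+,v_-+1]$. If $v^\eta$ is continuous, its solutions are $C^2$. If $v^\eta\to v$ almost everywhere, Gronwall's inequality shows that solutions with the same initial data converge in $C^1$.

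\textbf{Step 2.} Distinct solutions meet at most once.

Suppose $\Phi=\widetilde\Phi$ and $\Phi'>\widetilde\Phi'$ at some point, and let $D=\Lambda(\Phi')-\Lambda(\widetilde\Phi')$. To the right of that point, $\Phi\ge\widetilde\Phi$ for as long as $D>0$. As $K$ is nonincreasing in $y$, we have $D'\ge-LD$ there for a constant $L$. Hence $D$ stays positive. The symmetric argument shows that $D$ stays positive to the left.

\textbf{Step 3.} The envelope.

Fix $W_0\in(0,\bar u)$. The constant $\mu(\bar a)$ is a solution above $F_0$. Solutions $\Phi\ge F_0$ with $\Phi(W_0)\le\mu(\bar a)$ have bounded slope at $W_0$, by concavity. So the infimum is attained by some $\Phi$. As an infimum of concave functions, $F$ is concave.

Let $\Phi(W_0)>F_0(W_0)$, and suppose that $\Phi>F_0$ on $[W_0,\bar u]$. Reduce the slope at $W_0$ slightly. The new solution still exceeds $F_0$ on $[W_0,\bar u]$, and by Step 2 it exceeds $\Phi$ on $[0,W_0)$. Its value at $W_0$ can then be lowered, which contradicts minimality. The same argument applies on the other side.

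Hence there are nearest contact points $W_1<W_0<W_2$ with $F_0$. An affine function cannot exceed the strictly concave $F_0$ between two contact points, so $\Phi$ is strictly concave. Any other solution above $F_0$ is at least $\Phi$ at $W_1$ and $W_2$, and by Step 2 also between them. Thus $F=\Phi$ on $(W_1,W_2)$. When $K>0$ and $\Phi'\ne0$, equation \eqref{eq:ODE} is a rearrangement of \eqref{eq:HJB}. \qed

\subsection*{Two further lemmas}

\begin{lemma}\label{lem:plus}
For every $\eta>0$ there is a usable $\varphi_+$ such that $s(\varphi_+,f)>0$ and $\int\varphi_+^2f<v_++\eta$ for all $f\in N(\varphi_+)$.
\end{lemma}

\begin{proof}
Choose $(\psi,f)$ feasible in \eqref{eq:vplus}, with $s(\psi,f)=1$ and $\hat v:=\int\psi^2f<v_++\eta/2$. The statistic $\psi$ may have several worst cases, so we perturb it to select good ones. Put
\[
L(g)=2\hat v\,s(\psi,g)-\int\psi^2g,\qquad\text{so that }L(f)=\hat v .
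\]
Fix $0<\eps<\min\{\hat v/2,\eta/34\}$. Take $\widetilde\psi\in C_c^\infty$ close to $\psi$ in $L^2$. Then $\chi=2\hat v\widetilde\psi'-\widetilde\psi^2$ satisfies $|L(g)-\int\chi g|\le\eps/2$ on $\cQ$. For $\lambda>0$, let $\psi_\lambda$ be $\psi-\lambda\chi$ minus its least mean over $\cQ$. Then $\psi_\lambda\to\psi$ as $\lambda\downarrow0$.

Let $g\in N(\psi_\lambda)$. Since $\int\psi g\ge0=\int\psi f$, we have $\int\chi g\ge\int\chi f$, and therefore $L(g)\ge\hat v-\eps$. With $s=s(\psi,g)$, this gives $s\ge1/4$ and
\[
\int\psi^2g\le2\hat vs-\hat v+\eps\le\hat vs^2+\eps\le(\hat v+16\eps)s^2 .
\]
For small $\lambda$, it follows that $s(\psi_\lambda,g)>0$ and $\int\psi_\lambda^2g\le(\hat v+17\eps)s(\psi_\lambda,g)^2$ on $N(\psi_\lambda)$. Divide $\psi_\lambda$ by its largest slope on that set.
\end{proof}

For a test function $\Psi$ and a scheme at $W$, define
\begin{align*}
b(W,c,a)&=\mu(a)-c-\Psi(W)+\Psi'(W)\big(W-u(c)+h(a)\big),\\
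R(t,f)&=\mu(a)+t-c-\Psi(W)+\frac1{r\Delta}\Big[\int\Psi\big(w(z+t\sD e)\big)f(z)\,dz-\Psi(W)\Big].
\end{align*}
Thus $R$ is the principal's gain from the scheme relative to $\Psi$, per unit of discounted time.

\begin{lemma}\label{lem:upper}
Let $\Psi_\Delta\in C^2[0,\bar u]$ satisfy $0<k_1\le-\Psi_\Delta''\le k_2$. Consider schemes $(c_\Delta,a_\Delta,\psi_\Delta)$ at $W_\Delta$, with $(W_\Delta,c_\Delta,a_\Delta)\to(W,c,a)$. Suppose $\Psi_\Delta\to\Psi$ in $C^2$ near $W$. Write $p=\Psi'(W)$, $q=\Psi''(W)$ and $b=b(W,c,a)$. Then
\[
\limsup\min_fR_\Delta(0,f)\le b .
\]
If $a>0$ and $\min_fR_\Delta(0,f)\to R^*>-\infty$, then
\begin{equation}\label{eq:upper}
R^*\le b+\frac r2\,v(p)Y(a)^2q .
\end{equation}
If moreover $p<0$ and \eqref{eq:upper} is an equality, a subsequence of $\psi_\Delta$ converges in norm to an element of $\cC$.
\end{lemma}

\begin{proof}
Expand $\Psi_\Delta(w)$ around $\widetilde W_\Delta$, using \eqref{eq:score}. Uniformly in $(t,f)$,
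\begin{equation}\label{eq:Taylor}
R_\Delta(t,f)=b+t+p_\Delta M_\Delta(t,f)-\frac r2\int(k_\Delta\psi_\Delta^2)(z+t\sD e)f(z)\,dz+o(1).
\end{equation}
Here $p_\Delta=\Psi_\Delta'(\widetilde W_\Delta)\to p$, and
\[
k_\Delta(z)=-2\int_0^1(1-\lambda)\Psi_\Delta''\big(\widetilde W_\Delta+\lambda r\sD\psi_\Delta(z)\big)d\lambda\in[k_1,k_2].
\]
Evaluate \eqref{eq:Taylor} at $t=0$ and a density with $M_\Delta(0,f)=0$, which exists by Lemma~\ref{lem:envelope}. This gives the first claim.

When $R^*>-\infty$, the same evaluation and the bound $f\ge f_0/C$ show that $\psi_\Delta$ is bounded in $L^2$. Pass to a subsequence with weak limit $\psi$. Then $k_\Delta\to|q|$ in $f_0$-measure, and Lemma~\ref{lem:expand} applies. Let $f_\Delta\to f^*$ be given by Lemma~\ref{lem:slope}.

\emph{Case $p\ge0$.} For every $g\in\cQ$ we have $\int\psi g=\lim\sD M_\Delta(0,g)\ge0$. Also $\int\psi f^*=\lim\sD M_\Delta(0,f_\Delta)=0$. So $(\psi/Y(a),f^*)$ is feasible in \eqref{eq:vplus}, and $\int\psi^2f^*\ge v_+Y(a)^2$. Evaluate \eqref{eq:Taylor} at $(0,f_\Delta)$ and use \eqref{eq:var} to obtain \eqref{eq:upper}.

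\emph{Case $p<0$.} By \eqref{eq:Taylor}, $|p_\Delta|M_\Delta(0,f)\le b-R^*+o(1)$ for every $f$. Thus $M_\Delta(0,f)$ is bounded, and $\psi\in\cU$. So $\psi/Y(a)$ is feasible in \eqref{eq:vminus}. Let $\bar f$ maximize $\int\psi^2f$; the maximum is at least $v_-Y(a)^2$. Since $p_\Delta M_\Delta(0,\bar f)\le0$, identity \eqref{eq:var} gives
\[
R^*\le b+\frac r2\,q\int\psi^2\bar f-\frac{rk_1}{2C}\limsup\|\psi_\Delta-\psi\|^2 .
\]
This proves \eqref{eq:upper}. Equality forces $\psi/Y(a)\in\cE$ and $\psi_\Delta\to\psi$ in norm.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:limit}}

\textbf{Step 1.} A verification inequality.

Take an incentive compatible contract and a continuous $\Psi$. Consider the belief that selects $\theta_n=-\kappa(a_n)$ and a Borel minimizer $f_n$ of $R_n(0,\cdot)$. The definition of $R$ gives
\[
\Psi(W_n)+(1-\delta)R_n(0,f_n)=(1-\delta)\big(\mu(a_n)-c_n\big)+\delta\,\E_n\Psi(W_{n+1}).
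\]
Summing over $n$ and using \eqref{eq:V},
\begin{equation}\label{eq:verify}
V_0\le\E\Big[(1-\delta)\sum_n\delta^n\big(\mu(a_n)-c_n\big)\Big]=\Psi(W_0)+\E\Big[(1-\delta)\sum_n\delta^n\min_fR_n(0,f)\Big].
\end{equation}

\textbf{Step 2.} The upper bound $\limsup F_\Delta\le F$.

Let $\Phi\ge F_0$ be a solution. If it is affine, take $\Psi=\Phi$. Then $R(0,f)=b+\Phi'M(0,f)$, and $b\le0$ because $K=0$. Lemma~\ref{lem:envelope} and \eqref{eq:verify} give $F_\Delta\le\Phi$.

Otherwise choose a continuous $v^\eta$ with $v_+\le v^\eta\le v$, equal to $v$ outside $(-\eta,0)$. Let $\Phi^\eta$ be the solution for $v^\eta$ that has the value and slope of $\Phi$ at some fixed point. It is $C^2$ with negative second derivative, and $\Phi^\eta\to\Phi$ in $C^1$. For $\Psi=\Phi^\eta$ and all $(W,c,a)$,
\[
b+\frac r2v(p)Y(a)^2q\le b+\frac r2v^\eta(p)Y(a)^2q\le0 .
\]
For $a=0$, concavity gives
\begin{equation}\label{eq:zero}
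b=F_0(u(c))-\big[\Psi(W)+p\,(u(c)-W)\big]\le\sup|\Phi^\eta-\Phi|.
\end{equation}
Every sequence of schemes has a subsequence to which Lemma~\ref{lem:upper} applies. Therefore
\begin{equation}\label{eq:uniform}
\limsup_{\Delta\to0}\ \sup_{W,\ \text{schemes}}\ \min_fR(0,f)\le\sup|\Phi^\eta-\Phi|.
\end{equation}
Apply \eqref{eq:verify}, let $\eta\to0$, and minimize over $\Phi$.

\textbf{Step 3.} Construction of contracts.

If $F(W_0)=F_0(W_0)$, retirement attains the bound. Otherwise let $(W_1,W_2)$ be the employment interval containing $W_0$, and let $\Phi$ be its solution. Fix a small $\eta>0$. Let $\varphi_-\in\cE$ be usable, and take $\varphi_+$ from Lemma~\ref{lem:plus}.

Choose a continuous monotone $\tilde v$ equal to $v_-+\eta$ on $(-\infty,\eta]$ and to $v_++\eta$ on $[2\eta,\infty)$. Let $\Psi$ be the solution for $\tilde v$ with the value and slope of $\Phi$ at $W_0$. It is $C^2$ and strictly concave, and it tends to $\Phi$ in $C^1$ as $\eta\to0$. With $p=\Psi'(W)$ and $q=\Psi''(W)$, select a Borel maximizer $(c,a)$ in
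\begin{equation}\label{eq:select}
\max_{c,a}\Big\{b(W,c,a)+\frac r2\tilde v(p)Y(a)^2q\Big\}=0 .
\end{equation}
If $a>0$, comparison with $a'<a$ gives $\mu(a)-\mu(a')+p(h(a)-h(a'))\ge0$, since $Y$ is increasing and $q<0$. Letting $a'\uparrow a$,
\begin{equation}\label{eq:align}
1+pY(a)\ge0 .
\end{equation}

While $W\in(W_1+\eta,W_2-\eta)$, pay $c$ and use the pair $(a_\Delta,\psi_\Delta)$ that Lemma~\ref{lem:implement} assigns to $a$. Use the statistic $\varphi=\varphi_-$ if $p\le\eta$, and $\varphi=\varphi_+$ otherwise. Update $W$ by \eqref{eq:score}, and retire the agent when $W$ leaves this interval.

The jumps of $W$ tend to zero uniformly, so $W$ stays in $[W_1,W_2]$ for small $\Delta$. The promised values are bounded and satisfy \eqref{eq:W}. They are therefore the agent's true values, and the contract is incentive compatible.

\textbf{Step 4.} The lower bound $\liminf F_\Delta\ge F$.

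In \eqref{eq:Taylor} we now have $k_\Delta\to|q|$ uniformly, $p_\Delta-p=O(\Delta)$ and $M_\Delta=O(\Delta^{-1/2})$. By Lemma~\ref{lem:implement}, uniformly over states before retirement, $t\in[0,2\kappa(a_\Delta)]$ and $f\in\cQ$,
\[
R(t,f)=b+t\big[1+pY(a)s(\varphi,f)\big]+\frac{pY(a)}{\sD}\int\varphi f+\frac r2\,qY(a)^2\int\varphi^2f+o(1).
\]
We claim that $R(t,f)\ge-o(1)$ uniformly.

Suppose $\varphi=\varphi_-$. The third term vanishes, and $\int\varphi^2f\le\tilde v(p)$. If $\kappa\equiv0$ or $a=0$, then $t=o(1)$. Otherwise $s(\varphi,f)\in[0,1]$, and the second term is nonnegative by \eqref{eq:align}. The claim follows from \eqref{eq:select}.

Suppose $\varphi=\varphi_+$, so that $p>\eta$. On a relatively open neighborhood of $N(\varphi_+)$, the slope is positive and $\int\varphi^2f<v_++\eta\le\tilde v(p)$. There the second and third terms are nonnegative, and \eqref{eq:select} applies. Outside this neighborhood $\int\varphi f$ is bounded away from zero. The third term then tends to $+\infty$ uniformly, while the others stay bounded. This proves the claim.

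Let $D$ be the supremum of $\Psi(W_n)-V_n$ over all histories. After retirement this difference is at most
\[
\gamma(\eta)=\max\big\{|\Psi(W)-F_0(W)|:\ W\in[W_1,W_1+\eta]\cup[W_2-\eta,W_2]\big\},
\]
which tends to zero with $\eta$. Before retirement, \eqref{eq:V} and the claim bound it by $\delta D+(1-\delta)o(1)$. Hence $D\le\max\{\gamma(\eta),o(1)\}$. Since $\Psi(W_0)=F(W_0)$, letting $\Delta\to0$ and then $\eta\to0$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:form}}

For (a), use the contracts of Step 3 with $\varphi_-=\varphi$, and let $\eta\to0$ slowly with $\Delta$. For small $\eta$, the agent is not retired in $J$ and $\Psi'<0$ on $J$. Lemma~\ref{lem:implement} shows that the family is based on $\varphi$ there.

For the other parts, let $\Phi$ be the solution that equals $F$ on the employment interval. Let $J'$ be a compact neighborhood of $J$ in that interval on which $\Phi'<0$. Take the functions $\Phi^\eta$ of Step 2, with initial data at a point of $J$. For small $\eta$ they equal $\Phi$ on $J'$. They also satisfy $2k_1\le-(\Phi^\eta)''\le k_2/2$, for positive constants independent of $\eta$.

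\emph{Claim.} For each $\eps>0$ there is $\gamma>0$ with the following property. Suppose $\Delta\le\gamma$, $k_1\le-\Psi''\le k_2$ and $\|\Psi-\Phi\|_{C^2(J')}\le\gamma$. Then every scheme at $W\in J$ with $\dist(\psi,\cC)\ge\eps$ has $\min_fR(0,f)\le-\gamma$.

If the claim fails, there is a sequence as in Lemma~\ref{lem:upper}, with limit test function $\Phi$, such that $R^*\ge0$ and $\dist(\psi_\Delta,\cC)\ge\eps$. Suppose first that $a=0$. The tangent to $\Phi$ at $W$ lies strictly above $F_0$, since $\Phi\ge F_0$ is strictly concave and $\Phi(W)>F_0(W)$. The identity in \eqref{eq:zero} gives $R^*\le b<0$, a contradiction. If $a>0$, the right side of \eqref{eq:upper} is at most zero by \eqref{eq:HJB}. So equality holds and a subsequence of $\psi_\Delta$ approaches $\cC$, again a contradiction.

For (b), take $\Psi=\Phi^\eta$, with $\eta\to0$ so slowly that \eqref{eq:uniform} gives $\min_fR(0,f)\le o(1)$ for all schemes. Use the belief of Step 1, and let $T_\eps$ be the expectation in (b). By \eqref{eq:verify} and the claim, expected profit lies between $V_0$ and $F(W_0)+o(1)-\gamma T_\eps$. Both assertions follow from $V_0\to F(W_0)$.

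In (c), sufficiency follows from (a). For necessity, suppose $z_1\notin\cE$. Then $\dist(\R z_1,\cC)>0$. Otherwise, since $\cE$ is closed and bounded and $Y\ge Y(0)>0$, some multiple of $z_1$ would belong to $\cE$, and its slope would have to be one. Hence, for some $\eps>0$ and all small $\Delta$, a family based on $z_1$ on $J$ has $\dist(\psi_n,\cC)\ge\eps$ whenever $W_n\in J$.

Let $\zeta$ be smooth and supported in the interior of $J$, with $\zeta(W_0)=1$. Put $\Psi=\Phi^\eta-\lambda\zeta$, where $\lambda>0$ is small enough for the claim to apply. This $\lambda$ does not depend on $\eta$. At histories with $W_n\in J$, we have $\min_fR_n(0,f)\le-\gamma$.

Outside the interior of $J$, the functions $\Psi$ and $\Phi^\eta$ agree to second order. The bounds of Lemma~\ref{lem:upper} are local, so \eqref{eq:uniform} remains valid for $W\notin J$. Now \eqref{eq:verify} and $\eta\to0$ give $\limsup V_0\le F(W_0)-\lambda$. The family is not asymptotically optimal. \qed

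\subsection*{Proof of Theorem~\ref{thm:generic}}

The sets in question form a closed subspace of the space of nonempty compact subsets of $H$, so they form a complete metric space. Let $(g_j)$ be dense in $\cD$, and put
\[
O_{jk}=\{\cQ:\ \dist_H(g_j,\spn\cQ)<1/k\}.
\]
This set is open, since a finite linear combination depends continuously on its terms. To see that it is dense, take $f\in\cQ$. The convex hull of $\cQ$ and $(1-\eps)f+\eps g_j$ is close to $\cQ$ for small $\eps>0$, and its span contains $g_j$.

If $\cQ$ belongs to every $O_{jk}$, its closed span contains $\cD$. The functional $g\mapsto\int\varphi g$ is continuous on $H$ for each $\varphi\in L^2$. Therefore $\cU(\cQ)=\cU(\cD)$.

Now let $\varphi\in\cU(\cD(m))$. Suppose $g\in C_c^\infty$ is orthogonal in $L^2$ to $1,m_1,\dots,m_\ell$. Then $f_0(1+\eps g)\in\cD(m)$ for small $\eps$, so $g$ is orthogonal to $\varphi$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Since $C_c^\infty$ is dense, $\varphi\in\spn\{1,m_1,\dots,m_\ell\}$, and $\int\varphi f_0=0$ removes the constant. The reverse inclusion is immediate.

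Finally, if $\cU=\R z_1$, the only minimizer in \eqref{eq:vminus} is $z_1$, and all its slopes equal one. \qed

\section{Proofs of the results for exponential utility}

\subsection*{Proof of Theorem~\ref{thm:cara}}

\textbf{Step 1.} Reduction to one period.

Assumption (A.3$'$) gives $f_0(z-\tau e)\le\exp(C|\tau|)f_0(z)$, and hence, almost everywhere,
\begin{equation}\label{eq:tail}
|f(z-\tau e)-f(z)|\le C|\tau|\exp(C|\tau|)f_0(z),\qquad f\in\cQ .
\end{equation}
Let $Z_n$ be the agent's certainty equivalent before period $n$, net of future effort costs. Then $Z_{1/\Delta}=S$, and participation requires $Z_0\ge0$. By backward induction, $Z_n-\beta\sum_{j<n}x_j$ is bounded. For small $\Delta$, the exponential moment and \eqref{eq:tail} make all expectations below finite and continuous in $(t,f)$.

At a given history, let $y=Z_{n+1}-Z_n$. Define $h_\Delta$, $w$ and the score $\psi$ by
\[
h_\Delta=\frac{1-\exp(-\rho\Delta h)}{\rho\Delta},\qquad w=\frac{1-\exp(-\rho y)}{\rho}=\Delta h_\Delta(a)+\sD\,\psi .
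\]
The agent's recursion and incentive constraint say that $\max_{\theta,f}\E\exp(-\rho y)\ge\exp(-\rho\Delta h(a'))$ under each action $a'$, with equality at $a$. These are exactly (PK) and (IC) with cost $h_\Delta$.

Write $y=w+B(w)$, where $B(w)=-\rho^{-1}\log(1-\rho w)-w$. The function $B$ is convex, with $B(w)\sim\rho w^2/2$ at zero. So it is bounded below by a positive multiple of $\min\{w^2,|w|\}$. The principal's expected gain $\E(x-y)/\Delta$ is
\[
P(t,f)=\mu(a)+t-h_\Delta(a)-M(t,f)-\Delta^{-1}\int B\big(w(z+t\sD e)\big)f(z)\,dz .
\]
Since $X-S=-Z_0+\sum_n(x_n-y_n)$, her value is at most the supremum of $\min_fP(0,f)$ over such one-period pairs $(a,\psi)$. Conversely, repeating a pair with bounded $y$ from $Z_0=0$ is an admissible contract. It yields the minimum of $P$ over $T(a,a)\times\cQ$.

\textbf{Step 2.} The upper bound.

Take a sequence of pairs with $\min_fP_\Delta(0,f)\ge-1$ and $a_\Delta\to a$. The terms $M_\Delta(0,f)$ and $\Delta^{-1}\int B(w_\Delta)f$ are nonnegative, so both are uniformly bounded. If $a=0$, then $\limsup\min_fP_\Delta(0,f)\le0$. Assume $a>0$, and split
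\[
w_\Delta=\sD\,\chi_\Delta+w_\Delta^{\rm tail},\qquad\sD\,\chi_\Delta=w_\Delta\mathbf 1\{|w_\Delta|\le1\}.
\]
The bound at $f_0\in\cQ$ shows that $\chi_\Delta$ is bounded in $L^2$ and $\int|w_\Delta^{\rm tail}|f_0=O(\Delta)$. Pass to a subsequence along which $\chi_\Delta$ has a weak limit $\psi$.

By \eqref{eq:tail}, the tail contributes $O(\sD)$ to $M_\Delta(t,f)-M_\Delta(0,f)$. Lemma~\ref{lem:expand}, applied to $\chi_\Delta$, therefore gives \eqref{eq:expand} for $M_\Delta$. Lemma~\ref{lem:slope} then gives $\max_fs(\psi,f)\ge Y(a)$. Boundedness of $M_\Delta(0,f)$ gives $\int\chi_\Delta f=O(\sD)$, so $\psi\in\cU$. Hence some $\bar f\in\cQ$ has $\int\psi^2\bar f\ge v_-Y(a)^2$.

Let $k_\Delta=\min\{2B(w_\Delta)/w_\Delta^2,\rho\}$, with value $\rho$ where $w_\Delta=0$. Then $k_\Delta\to\rho$ in $f_0$-measure, and $B(w_\Delta)\ge\Delta k_\Delta\chi_\Delta^2/2$. By \eqref{eq:var},
\[
\limsup P_\Delta(0,\bar f)\le\mu(a)-h(a)-\frac\rho2v_-Y(a)^2\le\Pi(v_-).
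\]

\textbf{Step 3.} The lower bound.

The contract $S=0$ yields zero, so suppose $\Pi(v_-)>0$. A maximizing action $a$ is positive. It has $Y(a)\le1$, since $\mu-h$ is decreasing where $Y>1$. Apply Lemma~\ref{lem:implement} to $a$ and a usable $\varphi\in\cE$. Then $w_\Delta\to0$ uniformly, so $y$ is well defined and bounded, and
\[
P_\Delta(t,f)=\mu(a)-h(a)+t\big[1-Y(a)s(\varphi,f)\big]-\frac\rho2Y(a)^2\int\varphi^2f+o(1).
\]
As $t\ge0$ and $s(\varphi,f)\le1$, this is at least $\Pi(v_-)-o(1)$.

\textbf{Step 4.} Linear contracts.

Under $S=\alpha+\beta X$ with $\beta\in[0,1]$, the lowest drift is worst for both parties. The agent always chooses the maximizer $a$ of $\beta\mu-h$. His total risk premium is
\[
\frac1{\rho\Delta}\max_f\log\int\exp(-\rho\beta\sD z_1)f=\frac\rho2\beta^2\bar\sigma^2+o(1),
\]
uniformly in $\beta$. With participation binding, the principal earns $\mu(a)-h(a)$ less this premium. A positive action requires $\beta\ge Y(a)$, and $\beta=Y(a)$ implements it. As in Step 3, only actions with $Y(a)\le1$ matter. The limit is therefore $\Pi(\bar\sigma^2)$, which completes (a).

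If $v_-<\bar\sigma^2$ and $\Pi(\bar\sigma^2)>0$, evaluating at a maximizer for $\bar\sigma^2$ shows that $\Pi(v_-)>\Pi(\bar\sigma^2)$. If $\Pi(\bar\sigma^2)=0$, this inequality is the hypothesis of (b). This proves (b).

For (c), apply Theorem~\ref{thm:generic} with $\cQ_0=\{f_0\}$ and $\cD$ the set of densities with $\int z_1f=0$ and $f+|f'|\le Cf_0$. By the choice of $C$, the perturbations $f_0(1+\eps g)$ used in its proof lie in $\cD$. Hence $\cU(\cD)=\R z_1$, and generically $\cE=\{z_1\}$. \qed

\subsection*{Proof of Proposition~\ref{prop:scale}}

Since $f_0\in\cQ_\Delta\subset\cQ$, Step 1 above and the splitting in Step 2 are unchanged. They give a weak limit $\psi$ with $\int\psi f_0=0$. The proof of Lemma~\ref{lem:slope} now selects densities in $\cQ_\Delta$, which converge to $f_0$. Hence $s(\psi,f_0)\ge Y(a)$.

Let $g,\tilde g\in\cQ$ attain $\osc\psi$, and let $f_\Delta,\tilde f_\Delta$ be the corresponding members of $\cQ_\Delta$. Since $M_\Delta(0,\tilde f_\Delta)\ge0$,
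\[
M_\Delta(0,f_\Delta)\ge\frac{\eps_\Delta}{\Delta}\int w_\Delta(g-\tilde g)=\frac{\eps_\Delta}{\sD}\big(\osc\psi+o(1)\big)+O(\eps_\Delta).
\]
If $\nu=\infty$, boundedness of the left side forces $\osc\psi=0$. In all cases $\liminf M_\Delta(0,f_\Delta)\ge\nu\osc\psi$. By \eqref{eq:var},
\[
\limsup P_\Delta(0,f_\Delta)\le\mu(a)-h(a)-\nu\osc\psi-\frac\rho2\|\psi\|^2\le\mu(a)-h(a)-\Gamma_\nu(Y(a)).
\]

For the lower bound, note that $\Gamma_\nu$ is nondecreasing. So it suffices to consider $a>0$ with $Y(a)\le1$. Take a feasible $\varphi$ of finite cost, scaled so that $s(\varphi,f_0)=1$. For $f=(1-\eps_\Delta)f_0+\eps_\Delta g$, the function $M^\circ_\Delta$ in the proof of Lemma~\ref{lem:implement} satisfies
\[
M_\Delta^\circ(t,f)=\frac{\eps_\Delta}{\sD}\int\varphi g+t+o(1).
\]
The first term is bounded; it is zero if $\nu=\infty$. Thus $A_\Delta(a')$ equals $Y(a)(\mu(a')-\mu(a))$ up to a bounded constant and $o(1)$. The same construction gives a pair that satisfies (PK) and (IC), with $a_\Delta\to a$, $\psi_\Delta\to Y(a)\varphi$ and
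\[
M_\Delta(t,f)\le Y(a)\big[\nu\osc\varphi+t\big]+o(1).
\]
As in Step 3, repeating this pair yields at least
\[
\mu(a)-h(a)-\nu Y(a)\osc\varphi-\frac\rho2Y(a)^2\|\varphi\|^2-o(1).
\]
Optimizing over $\varphi$ and $a$ completes the proof. \qed

\section*{References}
{\small

Carroll, G. (2015). Robustness and linear contracts. \emph{American Economic Review} 105, 536--563.

Carroll, G. and D. Meng (2016). Robust contracting with additive noise. \emph{Journal of Economic Theory} 166, 586--604.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.

Chassang, S. (2013). Calibrated incentive contracts. \emph{Econometrica} 81, 1935--1971.

Chen, Z. and L. Epstein (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70, 1403--1443.

Dayanik, S. and I. Karatzas (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Processes and their Applications} 107, 173--212.

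Dow, J. and S. Werlang (1992). Uncertainty aversion, risk aversion, and the optimal choice of portfolio. \emph{Econometrica} 60, 197--204.

Dumav, M. (2021). Moral hazard, dynamic incentives, and ambiguous perceptions. arXiv:2110.15229.

Dumav, M. and U. Khan (2018). Moral hazard, uncertain technologies, and linear contracts. Working paper, University of California, Riverside.

D\"utting, P., T. Roughgarden, and I. Talgam-Cohen (2019). Simple versus optimal contracts. \emph{Proceedings of the ACM Conference on Economics and Computation}, 369--387.

Edmans, A. and X. Gabaix (2011). Tractability in incentive contracting. \emph{Review of Financial Studies} 24, 2865--2894.

Epstein, L. and M. Schneider (2003). Recursive multiple-priors. \emph{Journal of Economic Theory} 113, 1--31.

Hampel, F. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association} 69, 383--393.

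Hansen, P. G. (2021). New formulations of ambiguous volatility with an application to optimal dynamic contracting. arXiv:2101.12306.

Hellwig, M. and K. Schmidt (2002). Discrete-time approximations of the Holmstr\"om--Milgrom Brownian-motion model of intertemporal incentive provision. \emph{Econometrica} 70, 2225--2264.

Holmstr\"om, B. (1979). Moral hazard and observability. \emph{Bell Journal of Economics} 10, 74--91.

Holmstr\"om, B. and P. Milgrom (1987). Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55, 303--328.

Lang, M. (2017). First-order and second-order ambiguity aversion. \emph{Management Science} 63, 1254--1269.

Mastrolia, T. and D. Possama\"{\i} (2018). Moral hazard under ambiguity. \emph{Journal of Optimization Theory and Applications} 179, 452--500.

Miao, J. and A. Rivera (2016). Robust contracts in continuous time. \emph{Econometrica} 84, 1405--1440.

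Mirrlees, J. (1999). The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies} 66, 3--21.

Mukerji, S. and J.-M. Tallon (2004). Ambiguity aversion and the absence of wage indexation. \emph{Journal of Monetary Economics} 51, 653--670.

\emph{Optimal contract design without martingale representation}. Preprint, arXiv:2612.40115.

Sadzik, T. and E. Stacchetti (2015). Agency models with frequent actions. \emph{Econometrica} 83, 193--237.

Sannikov, Y. (2008). A continuous-time version of the principal--agent problem. \emph{Review of Economic Studies} 75, 957--984.

Sung, J. (2022). Optimal contracting under mean-volatility joint ambiguity uncertainties. \emph{Economic Theory} 74, 593--642.

Zuo, S. (2026). Distributional robustness of linear contracts. arXiv:2604.24732.

}

\end{document}
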